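# Market making in a Markov renewal model: small risk aversion asymptotics to all orders under transversality and non-resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the market making problem of Fodra and Pham. The price follows a Markov renewal process, and an agent decides at each instant whether to quote at the best bid and ask, under a penalty $\eta Y_T^2$ on her final inventory. Their main theorem expands the value function to first order in $\eta$. For a fixed horizon, we prove that the value function and the optimal switching times have asymptotic expansions to every order, away from finitely many curves. This requires smooth intensities, transversal switching curves and a non-resonance condition, which we verify for almost every parameter in an explicit family. Without the last condition, we compute the second order term and show that the approximate strategy of Fodra and Pham loses only $O(\eta^4)$. For merely continuous intensities, the first order expansion holds everywhere if and only if a no-tie condition is met. At a given starting point, it extends to second order for almost every transaction cost meeting that condition.

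**Keywords:** High frequency trading, Markov renewal process, perturbation method, switching times, small divisors.

## 1 Introduction

Usable formulas for market making with inventory risk come mainly from two sources. (i) *Solvable models*: the problem of Avellaneda and Stoikov [2] reduces to a linear system for exponential intensities [10], and more general problems are approximated by making the Hamiltonian quadratic [4]. (ii) *Perturbation methods*: one expands in a small parameter, such as the spread [14], the inventory penalty [8], or the jump size in a diffusive limit [1]. The last paper obtains higher order corrections, assuming that the correction equations have regular solutions.

Fodra and Pham [9] apply a perturbation method to a tick by tick model with adverse selection and binary controls. Their main result [9, Theorem 5.3] states that the loss of value due to a risk aversion $\eta$ is
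$$\zeta^{(\eta)}=\eta\Phi-R^{(\eta)},\qquad 0\le R^{(\eta)}=o(\eta),$$
where $\Phi$ is quadratic in the inventory. The term $\eta\Phi$ is the penalty paid by an agent who keeps the risk neutral strategy. The whole benefit of managing inventory therefore lies in the remainder. We know of no published expansion of this remainder.

We improve this theorem in three stages, always for a fixed horizon.

1. Under the assumptions of [9], $R^{(\eta)}=o(\eta)$ holds everywhere exactly when the risk neutral problem has no ties, a condition missing from [9]. At a given starting point, and for almost every transaction cost without ties, we find the term of order $\eta^2$ (Theorem 3.1).
2. Under a smoothness and transversality condition (T), this term is an explicit sum over the switches of the risk neutral strategy, and the approximate strategy of [9] is optimal up to $O(\eta^4)$ (Theorem 3.2).
3. Under (T) and a non-resonance condition (N), the value function and the switching times have expansions to all orders, away from finitely many curves. This is our main result (Theorem 4.1).

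Since the Hamiltonian is piecewise linear, the last result cannot be obtained by expanding it in powers of $\eta$. Each inventory level has its own switching curve. Where that curve meets the horizon it creates a singularity of the value function, which the price renewals carry back to the switching curves of the other levels. The resulting singularities are spaced by $\eta$ times integer combinations of finitely many real numbers, and these combinations can be arbitrarily small. We balance these small divisors against the tails of the inventory.

Several of our tools are borrowed. Identity (2.7) is a continuous time form of the performance difference lemma [12]. Combining it with a margin condition to bound the loss of a greedy strategy is familiar in reinforcement learning [6, 11], where quadratic losses also appear in [5]. The implicit function theorem is applied to switching times in deterministic bang-bang control [7, 13]. Breaking points and the method of steps come from delay equations [3].

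Section 2 recalls the problem and gives two lemmas. Section 3 treats the second order, and Section 4 all orders. Section 5 concludes, and the Appendix verifies (N) in two settings.

#### Notation

We write $\langle q\rangle=1+|q|$ and $x^+=\max(x,0)$. Sums over $\nu$ run over $\pm$, identified with $\pm1$. The derivative of $f(t,s)$ in the direction $(1,1)$ is $\dot f$. The Banach space $\mathbb X$ consists of the functions on $\mathbb Z$ with finite norm $\|f\|=\sup_q|f(q)|/\langle q\rangle^2$. Constants $C$ may change from line to line and may depend on the model and on $T$, but not on $\eta$.

## 2 The market making problem

#### Price and order flow

The mid-price $P$ moves by jumps of size $2\delta$. Let $I_t\in\{-1,1\}$ be the direction of the last jump and $S_t$ the time since that jump. Price jumps in direction $\nu I_{t-}$ have intensity $h_\nu(S_{t-})$. Small trades on side $\nu$ have intensity $\lambda_\nu(S_{t-})$, where $\lambda_\pm=\frac{1\pm\rho}2\lambda$ and $|\rho|<1$. The functions $h_\pm,\lambda\ge0$ are bounded and continuous. Put $\mu=h_+-h_-$ and $\sigma^2=h_++h_-$.

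#### The agent strategy

A strategy is a pair of predictable processes $\ell^\pm$ with values in $\{0,1\}$. When $\ell^\nu=1$, an order of $L\ge1$ lots rests on side $\nu$. A price jump of type $\nu$ fills it entirely. A trade on that side fills $k$ lots, where $k$ has law $\vartheta_\nu$ on $\{0,\dots,L\}$, with moments $\vartheta^1_\nu,\vartheta^2_\nu$. Each lot traded earns the half spread $\delta$ and costs $\varepsilon$.

Let $X$ be the cash, $Y$ the inventory and $Q=IY$. Then $Q$ moves from $q$ to $\nu q-L\ell^\nu$ at a price jump, and to $q-\nu k\ell^\nu$ at a trade.

#### The value function

Let $v^{(\eta)}=\sup_\ell\mathbb E[X_T+Y_TP_T-\eta Y_T^2]$. Define $\mathcal Mf=\dot f+\mu(s)f(t,0)-\sigma^2(s)f$. For bounded $g$, the solution of $\mathcal Mf=-g$, $f(T,\cdot)=0$, is determined by
$$f(t,t-r)=\int_t^Te^{-\int_t^u\sigma^2(u'-r)\,du'}\big[\mu(u-r)f(u,0)+g(u,u-r)\big]\,du.\tag{2.1}$$
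Let $\theta$ be the solution for $g=2\delta\mu$, and set
$$G_\nu=\lambda_\nu\vartheta_\nu^1\big(\delta-\varepsilon-\nu\theta(t,s)\big)-h_\nu L\big(\delta+\varepsilon+\theta(t,0)\big),\qquad B_\nu=\lambda_\nu\vartheta_\nu^1+h_\nu L.\tag{2.2}$$
The process $X+YP+Q\theta$ has drift $\sum_\nu\ell^\nu G_\nu$. Hence, as in [9, Theorems 5.1 and 5.2], the feedback $\hat\ell_\nu=\mathbf 1\{G_\nu>0\}$ is optimal for $\eta=0$, and $v^{(\eta)}=v^{(0)}-\zeta^{(\eta)}$ with
$$\zeta^{(\eta)}=\inf_\ell J^\ell,\qquad J^\ell(t,s,q)=\mathbb E_{t,s,q}\Big[\int_t^T\sum_\nu(G_\nu^+-\ell^\nu G_\nu)\,du+\eta Q_T^2\Big].\tag{2.3}$$
We usually drop the superscript $(\eta)$. Integrands are evaluated at $(u,S_u,Q_u)$, and $\hat{\mathbb E}$, $\hat Q$ refer to the strategy $\hat\ell$.

By moving the origin of time back to the last price jump, we may work on the triangle $\mathcal T=\{0\le s\le t\le T\}$. Its segments $\{t-s=r\}$ are called *characteristics*.

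Let $K$ be $1$ plus $L$ times the number of price jumps and trades in $(t,T]$. A path consists of at most $K$ pieces of characteristics, on each of which $Q$ is constant, and $\langle Q_u\rangle\le\langle q\rangle K$. Uniformly in the starting point, $K$ is stochastically dominated by a variable having all exponential moments.

#### The first order term

Introduce the operators
$$\mathcal Lf=\dot f+\sum_\nu h_\nu\big[f(t,0,\nu q)-f(t,s,q)\big],$$
$$\mathcal C_\nu f=h_\nu\big[f(t,0,\nu q-L)-f(t,0,\nu q)\big]+\lambda_\nu\int\big[f(t,s,q-\nu k)-f(t,s,q)\big]\vartheta_\nu(dk).$$
The controlled generator is $\mathcal L+\sum_\nu\ell^\nu\mathcal C_\nu$. The first order term of [9] is $\Phi=q^2+2q\zeta_1+\zeta_0$, where $\zeta_1(t,s)$ and $\zeta_0(t,s)$ vanish at $T$ and solve
$$\mathcal M\zeta_1=\sum_\nu\nu B_\nu\hat\ell_\nu,\qquad\mathcal L\zeta_0=-\sum_\nu A_\nu\hat\ell_\nu.\tag{2.4}$$
Here $A_\nu=h_\nu L(L-2\zeta_1(t,0))+\lambda_\nu(\vartheta^2_\nu-2\nu\vartheta^1_\nu\zeta_1(t,s))$. Substitution gives
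$$D_\nu:=\mathcal C_\nu\Phi=A_\nu-2\nu qB_\nu,\qquad\mathcal L\Phi+\sum_\nu\hat\ell_\nu D_\nu=0.\tag{2.5}$$

**Lemma 2.1.** *The function $\zeta$ is continuous and solves*
$$\mathcal L\zeta+\sum_\nu\big[G_\nu^+-(G_\nu-\mathcal C_\nu\zeta)^+\big]=0,\qquad\zeta(T,\cdot)=\eta q^2.\tag{2.6}$$
*The feedback $\ell^*_\nu=\mathbf 1\{G_\nu>\mathcal C_\nu\zeta\}$ is optimal, and every strategy satisfies*
$$J^\ell-\zeta=\mathbb E\int_t^T\sum_\nu|G_\nu-\mathcal C_\nu\zeta|\,\mathbf 1\{\ell^\nu\ne\ell^*_\nu\}\,du,\tag{2.7}$$
$$J^\ell-\eta\Phi=\mathbb E\int_t^T\sum_\nu(\hat\ell_\nu-\ell^\nu)(G_\nu-\eta D_\nu)\,du.\tag{2.8}$$

*Proof.* Integrated along characteristics, (2.6) is a fixed point equation in $C(\mathcal T;\mathbb X)$ with a globally Lipschitz integrand. It has a unique solution by Picard iteration. Dynkin's formula gives (2.7) for this solution, which is therefore the infimum in (2.3), attained by $\ell^*$. Dynkin's formula for $\Phi$, together with (2.5), gives (2.8). ∎

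Taking $\ell=\hat\ell$ in both identities, we obtain
$$R:=\eta\Phi-\zeta=\hat{\mathbb E}\int_t^T\sum_\nu\psi(G_\nu,\mathcal C_\nu\zeta)\,du,\qquad\psi(g,c)=(g-c)^+-\mathbf 1\{g>0\}(g-c).\tag{2.9}$$
The function $\psi$ is positively homogeneous, $1$-Lipschitz in $c$, and continuous off $\{g=0\}$. Moreover
$$0\le\psi(g,c)\le|c|\,\mathbf 1\{|g|\le|c|\},\qquad\int_{\mathbb R}\psi(g,c)\,dg=c^2/2.\tag{2.10}$$

**Lemma 2.2.** *We have $|\mathcal C_\nu\zeta+2\nu\eta qB_\nu|\le C\eta B_\nu$.*

*Proof.* Take $I_t=1$. For a fixed predictable process $\ell$, the increment $Y_T-Y_t$ does not depend on $q$ and is bounded by $K$. Thus $\zeta-\eta q^2$ is an infimum of affine functions of $q$ with slopes bounded by $C\eta$, so $|\mathcal C_\nu(\zeta-\eta q^2)|\le C\eta B_\nu$. Finally, $|\mathcal C_\nu q^2+2\nu qB_\nu|\le LB_\nu$. ∎

## 3 Value function and optimal controls: the second order

### 3.1 The case of continuous intensities

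Call a real number $\varepsilon$ a *tie value* if, for some $\nu$, the set $\{G_\nu=0<B_\nu\}$ has positive length on some characteristic. The risk neutral agent is then indifferent, for a positive time, about an order that can be filled. The integral of $B_\nu\mathbf 1\{G_\nu=0\}$ along the characteristic $r$ is upper semicontinuous in $(r,\varepsilon)$, so the tie values form an $F_\sigma$ set.

**Theorem 3.1.**

(i) *$R^{(\eta)}=o(\eta)$ at every point of $\mathcal T\times\mathbb Z$ if and only if $\varepsilon$ is not a tie value.*

(ii) *Fix $(t,s)\in\mathcal T$. For Lebesgue almost every $\varepsilon$ that is not a tie value, and for all $q$, we have $0\le R^{(\eta)}(t,s,q)\le C\eta^2\langle q\rangle^2$ with $C=C(t,s,\varepsilon)$, and*
$$\zeta^{(\eta)}(t,s,q)=\eta\Phi(t,s,q)-\eta^2\Psi(t,s,q)+o(\eta^2).\tag{3.1}$$
*The coefficient $\Psi$ is a polynomial of degree at most two in $q$, given, with $0/0=0$, by*
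$$\Psi=\lim_{x\downarrow0}\frac1{4x}\,\hat{\mathbb E}\int_t^T\sum_\nu\frac{D_\nu^2}{B_\nu}\,\mathbf 1\{|G_\nu|\le xB_\nu\}\,du.\tag{3.2}$$

*Proof. Step 1.* Set
$$m(x)=\sup_{0\le r\le T}\sum_\nu\int_r^T\big(B_\nu\mathbf 1\{|G_\nu|\le xB_\nu\}\big)(u,u-r)\,du.$$
By (2.9), (2.10) and Lemma 2.2,
$$0\le R\le C\eta\langle q\rangle\,\mathbb E\big[K^2\,m(C\eta\langle q\rangle K)\big].\tag{3.3}$$
Without ties, the integrals defining $m$ are upper semicontinuous in $r$ and decrease to $0$ as $x\downarrow0$. Dini's theorem gives $m(0+)=0$. Hence $R/\eta\to0$ uniformly on $\mathcal T$, for each $q$.

Conversely, suppose that a tie occurs on side $\nu$ along the characteristic $r$, and start from $(r,0,q)$. With positive probability no event occurs before $T$. On the tie set, Lemma 2.2 gives $\psi(0,\mathcal C_\nu\zeta)\ge\eta B_\nu(2\nu q-C)$. Thus $\liminf R/\eta>0$ when $\nu q$ is large. This proves (i).

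*Step 2.* Where $B_\nu>0$, write $G_\nu=B_\nu(H_\nu-\varepsilon)$. Give $\Omega\times[t,T]\times\{\pm\}$ the finite measure $\Lambda=B_\nu(S_u)\,d\mathbb P\,du$, and let $H=H_\nu(u,S_u)$. None of $\Lambda$, $H$, $K$ depends on $\varepsilon$. Put $x_\eta=(H-\varepsilon)/\eta$ and $y_\eta=\mathcal C_\nu\zeta(u,S_u,\hat Q_u)/(\eta B_\nu)$. Then
$$\eta^{-2}R=\eta^{-1}\int\psi(x_\eta,y_\eta)\,d\Lambda,\qquad|y_\eta|\le C\langle q\rangle K.\tag{3.4}$$
Monotone functions are differentiable almost everywhere. So for almost every $\varepsilon$ there is $C$ such that $\int K^4\mathbf 1\{|H-\varepsilon|\le x\}\,d\Lambda\le Cx$ for all $x>0$. By (2.10), the set $\{K=n\}$ then contributes at most $C\langle q\rangle^2n^{-2}$ to (3.4). This proves the bound in (ii). It also allows us to compute the limit of (3.4) on $\{K\le n\}$ and let $n\to\infty$ afterwards.

*Step 3.* Fix $q$. Let $\xi^z$ be $D_\nu(u,S_u,\hat Q_u)/B_\nu$ computed with transaction cost $z\in\mathbb R$. It is right-continuous in $z$ and bounded by $C\langle q\rangle K$. Put $\xi=\xi^H$, which does not depend on $\varepsilon$.

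Let $H_i$ be the value of $H_{\nu_i}$ just before the $i$-th event, where $\nu_i$ is its side and events with $B_{\nu_i}=0$ are ignored. Put $\Delta=1\wedge\min_i|H-H_i|$. A path has finitely many $H_i$, and it spends no $\Lambda$-time at a level that is not a tie value. Hence $\Delta>0$ almost everywhere on the set where $H$ is not a tie value.

Let $\kappa=(K,\xi,\Delta)$. Write $dz\,\pi_z(d\kappa)$ for the part of the image of $\Lambda$ under $(H,\kappa)$ that lies over the absolutely continuous part of the image under $H$. For almost every $\varepsilon$ that is not a tie value, $\pi_\varepsilon(\Delta=0)=0$.

For almost every $\varepsilon$, the image of $\eta^{-1}\Lambda$ under $(x_\eta,\kappa)$ converges vaguely to $dx\,\pi_\varepsilon(d\kappa)$. To see this, differentiate $z\mapsto\int f(\kappa)\mathbf 1\{H\le z\}\,d\Lambda$ at $\varepsilon$, for $f$ in a countable dense family of compactly supported continuous functions.

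Fix $\varepsilon$ with all these properties. On $\{K\le n\}$, only $|x_\eta|\le C_n$ contributes to (3.4), and $y_\eta\to\xi^\varepsilon$ uniformly by Step 1. If $|H-\varepsilon|<\Delta$, the costs $H$ and $\varepsilon$ produce the same fills, hence the same $\hat Q$. Gronwall's lemma applied to (2.4) then gives $|\xi-\xi^\varepsilon|\le Cm(|H-\varepsilon|)$.

Consequently, for any $d>0$, replacing $y_\eta$ by $\xi$ in (3.4) creates an error $o(1)$ on $\{\Delta>d\}$. On $\{\Delta\le d\}$ the upper limit of the error is at most $C_n\pi_\varepsilon(\Delta\le d)$, which tends to $0$ with $d$. Vague convergence and (2.10) now give
$$\eta^{-2}R\longrightarrow\tfrac12\int\xi^2\,d\pi_\varepsilon.$$
The same argument applies to $\frac14(\xi^\varepsilon)^2\mathbf 1\{|x_\eta|\le1\}$ in place of $\psi(x_\eta,y_\eta)$ and gives the same limit. This is (3.2). Finally, $\hat Q_u$ is affine in $q$, so $\Psi$ is a limit of polynomials of degree at most two. ∎

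**Remark 3.1.** The restrictions in Theorem 3.1 are needed. Take $h_\pm=\delta=L=1$, $\varepsilon=0$, unit fills, and $\lambda_\pm=1+g(s)$ on $[0,T]$. Then $\theta=0$ and $G_\pm=g$.

If $g=0$, then $\Phi=q^2$. From $q=1$, the agent can quote on the side that reduces her inventory until she is filled, so $\zeta\le\eta e^{-2(T-t)}$. Thus [9, Theorem 5.3] needs a no-tie hypothesis. Its proof uses that an indicator of the form $\mathbf 1\{|G_\nu|<C\eta\}$ tends to zero, which fails where $G_\nu=0$.

If $g=(s-T/2)^2$, there are no ties. For large $q$, (3.3) and the lower bound argument of Step 1 show that $R(0,0,q)$ is of exact order $\eta^{3/2}$.

### 3.2 The transversal case

We now assume:

**(T)** *The functions $h_\pm,\lambda$ are $C^\infty$. At every zero of $G_\nu$ in $\mathcal T$, we have $s>0$, $G_{-\nu}\ne0$ and $\dot G_\nu\,\partial_sG_\nu>0$.*

The last inequality holds, for example, when $|\partial_tG_\nu|<|\partial_sG_\nu|$. The derivatives exist because (2.1) with $r=t$ is a Volterra equation for $\theta(\cdot,0)$ with smooth data. At a zero of $G_\nu$ we have $B_\nu>0$. Otherwise the nonnegative functions $h_\nu$ and $\lambda_\nu\vartheta^1_\nu$ would vanish there with their derivatives, and so would $\partial_sG_\nu$.

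In the coordinates $(r,t)$, with $r=t-s$, the zero set of $G_\nu$ is locally a graph of slope $\partial_sG_\nu/\dot G_\nu>0$, and it does not meet $\{s=0\}$. The zeros of $G_+$ and $G_-$ therefore form finitely many disjoint smooth curves
$$\Gamma_j=\{t=\tau_j(r),\ 0\le r\le r_j\},\qquad\tau_j'>0,\quad\tau_j(r_j)=T.$$
Let $\nu_j$ be the side of $\Gamma_j$, and let the *tube* $\mathcal U_j$ be the component of $\{|G_{\nu_j}|\le c\}$ containing it. For small $c>0$, the tubes are disjoint, lie in $\{s>s_0\}$ for some $s_0>0$, and meet each characteristic in an interval, possibly empty. On $\mathcal U_j$, the functions $B_{\nu_j}$, $|\dot G_{\nu_j}|$ and $|\partial_sG_{\nu_j}|$ are bounded away from zero. In particular,
$$\{|G_\nu|\le x\}\text{ has length at most }Cx\text{ on every characteristic.}\tag{3.5}$$

In formula (2.1) for $\zeta_1$, the integrand is bounded, and it is Lipschitz in $r$ apart from jumps at the times $\tau_j(r)$. Hence $\zeta_1$ and $A_\nu$ are Lipschitz on $\mathcal T$.

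**Theorem 3.2.** *Assume* (T).

(i) *We have $0\le R^{(\eta)}\le C\eta^2\langle q\rangle^2$ on $\mathcal T\times\mathbb Z$. If $G_\pm$ vanish neither at $(t,s)$ nor at $(T,s+T-t)$, then (3.1) holds with*
$$\Psi=\frac12\,\hat{\mathbb E}\sum_\nu\ \sum_{u\in(t,T):\,G_\nu(u,S_u)=0}\frac{D_\nu(u,S_u,\hat Q_u)^2}{|\dot G_\nu(u,S_u)|}.\tag{3.6}$$

(ii) *The approximate strategy $\tilde\ell_\nu=\mathbf 1\{G_\nu>\eta D_\nu\}$ of* [9] *satisfies, on $\mathcal T\times\mathbb Z$,*
$$0\le J^{\tilde\ell}-\zeta^{(\eta)}\le C\eta^4\langle q\rangle^4.$$

*Proof.* (i) By (2.10), Lemma 2.2 and (3.5), the time integral in (2.9) is at most $C\eta^2\langle q\rangle^2K^3$. This gives the bound, and hence $\mathcal C_\nu\zeta=\eta D_\nu+O(\eta^2\langle q\rangle^2)$.

Almost surely, the path meets the curves $\Gamma_j$ finitely often, and never at $t$, at $T$ or at an event time. Near a crossing time $u_0$, substitute $u=u_0+\eta x$. The contribution of that crossing to the integral, divided by $\eta^2$, tends to
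$$\int_{\mathbb R}\psi(x\dot G_\nu,D_\nu)\,dx=\frac{D_\nu^2}{2|\dot G_\nu|}.$$
Dominated convergence gives (3.6).

(ii) Put $y=\eta\langle q\rangle K$. Where $\tilde\ell_\nu\ne\ell^*_\nu$, both $|G_\nu-\mathcal C_\nu\zeta|$ and $|G_\nu-\eta D_\nu|$ are at most $|\mathcal C_\nu R|\le Cy^2$. Between two events, $\eta D_\nu$ has size and Lipschitz constant at most $Cy$. If $y$ is below a fixed constant, transversality shows that the time spent in $\{|G_\nu-\eta D_\nu|\le Cy^2\}$ between these events is at most $Cy^2$. For larger $y$ this bound is trivial. By (2.7), the loss is at most $C\,\mathbb E[Ky^4]$. ∎

#### Financial interpretation

The quantity $\eta D_\nu$ is the rate at which a resting order adds to the expected penalty. A risk averse agent moves each switch by about $\eta D_\nu/\dot G_\nu$, to the time at which this rate equals the trading gain $G_\nu$. Doing so saves about $\eta^2D_\nu^2/(2|\dot G_\nu|)$, and (3.6) adds up these savings. By part (ii), further refinement of the strategy can change its value only at order four.

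## 4 Value function and switching times: all orders

### 4.1 The non-resonance condition

Assume (T). We attach times to words $w=j_1\cdots j_n$ in the indices of the curves. The empty word is admissible, with $t_\emptyset=T$. If $w$ is admissible and $t_w\ge\tau_j(0)$, then $wj$ is admissible, and we set
$$t_{wj}=\tau_j^{-1}(t_w),\qquad p_{wj}=(t_w,\,t_w-t_{wj})\in\Gamma_j.$$
Since $t_{wj}<t_w-s_0$, there are finitely many admissible words. Let $\mathcal S$ be the set of their times.

Starting from the empty vector $a_\emptyset$, define $a_w\in\mathbb R^{|w|}$ by
$$a_{wj}=\Big(\frac{\dot G_\nu}{\partial_sG_\nu}\,a_w,\ \frac{2\nu B_\nu}{\partial_sG_\nu}\Big),\qquad\text{evaluated at }p_{wj},\text{ with }\nu=\nu_j.\tag{4.1}$$

**(N)** *Distinct admissible words have distinct times. There is $C$ such that $|\mathbf n\cdot a_w|\ge e^{-C|\mathbf n|}$ for every admissible $w$ and every nonzero $\mathbf n\in\mathbb Z^{|w|}$.*

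This condition involves only the risk neutral problem. It holds automatically if no word of length two is admissible. Longer horizons are treated in the Appendix.

### 4.2 The expansion

**Theorem 4.1.** *Assume* (T) *and* (N)*, and fix $q\in\mathbb Z$.*

(i) *Let $(t,s)\in\mathcal T$ satisfy $t\notin\mathcal S$, $t-s\notin\mathcal S$ and $G_\pm(t,s)\ne0$. There are numbers $z_n=z_n(t,s,q)$ such that, for every $N\ge2$,*
$$\zeta^{(\eta)}(t,s,q)=\eta\Phi-\eta^2\Psi+\sum_{n=3}^Nz_n\eta^n+O(\eta^{N+1}),$$
*with $\Psi$ given by (3.6).*

(ii) *Let $r\in[0,r_j]\setminus\mathcal S$ and $\nu=\nu_j$. For small $\eta$, the switching function $G_\nu-\mathcal C_\nu\zeta^{(\eta)}(\cdot,q)$ has a zero on the part of the characteristic $r$ lying in $\mathcal U_j$. There are numbers $\tau_{j,n}=\tau_{j,n}(r,q)$ such that the time $t^*$ of any such zero satisfies, for every $N\ge1$,*
$$t^*=\tau_j(r)+\eta\frac{D_\nu}{\dot G_\nu}+\sum_{n=2}^N\tau_{j,n}\eta^n+O(\eta^{N+1}).$$
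*Here $D_\nu/\dot G_\nu$ is evaluated at $(\tau_j(r),\tau_j(r)-r,q)$.*

*Proof.* We freeze the strategy at inventories of size at least $M$, show that the resulting problem is smooth in $\eta$ with bounds polynomial in $M$, and let $M$ grow.

Move the origin of time to $t-s$ in case (i), and to $r$ in case (ii). Both assumptions are preserved. The characteristic of interest is now $r=0$, and $0\notin\mathcal S$.

Throughout, $M\ge2$ is an integer, constants do not depend on $M$, and
$$0<\eta<\eta_M:=e^{-\gamma M}.$$
The constant $\gamma$ will be increased finitely many times, so that quantities $\eta M^C$ are as small as required. In Steps 1 to 4, $(t,s,q)$ is a variable point.

*Step 1: truncation.* Choose smooth functions $\bar A_\nu$ that equal $A_\nu$ at all the points $p_w$ and satisfy $|\bar A_\nu-A_\nu|\le B_\nu$ on the tubes of side $\nu$. Let $\bar q$ be the projection of $q$ onto $[-M,M]$. Let $\zeta^M$ be the infimum in (2.3) over the strategies that use the feedback $\mathbf 1\{G_\nu>\eta(\bar A_\nu-2\nu\bar qB_\nu)\}$ whenever $|q|\ge M$. Put
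$$E_{\nu,q}=\mathcal C_\nu\zeta^M(\cdot,q)\quad(|q|<M),\qquad E_{\nu,q}=\eta(\bar A_\nu-2\nu qB_\nu)\quad(|q|=M).$$
The proof of Lemma 2.1, with Borel functions in place of continuous ones, shows that $\mathbf 1\{G_\nu>E_{\nu,\bar q}\}$ is optimal. It also shows that, along every characteristic,
$$\mathcal L\zeta^M+\sum_\nu\Big\{\big[G_\nu^+-(G_\nu-E_{\nu,\bar q})^+\big]+\mathbf 1\{G_\nu>E_{\nu,\bar q}\}\big(\mathcal C_\nu\zeta^M-E_{\nu,\bar q}\big)\Big\}=0.\tag{4.2}$$
The second term in braces vanishes for $|q|<M$.

We claim that, on $\mathcal T$ and for every $\beta>0$,
$$0\le\zeta^M-\zeta\le C_{\beta,q}\,e^{-\beta M},\qquad|\zeta^M-\eta\Phi|\le C\eta^2\langle q\rangle^2.\tag{4.3}$$
For the first bound, apply (2.7) to the restricted strategy that equals $\ell^*$ on $|q|<M$. The integrand is at most $C\langle q\rangle K$ and vanishes unless $\langle q\rangle K\ge M$. The exponential moments of $K$ give the claim.

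The lower half of the second bound follows from Theorem 3.2(i). For the upper half, apply (2.8) to the restricted strategy that equals $\hat\ell$ on $|q|<M$. The integrand vanishes unless $|Q_u|\ge M$ and $|G_\nu|\le C\eta M\le C\eta\langle q\rangle K$. It is then at most $C\eta\langle q\rangle K$, and (3.5) concludes.

*Step 2: a Lipschitz bound.* We show that $\zeta^M:\mathcal T\to\mathbb X$ has Lipschitz constant at most $\eta M^C$. Along characteristics, this follows from (4.2) and (4.3).

Now compare (4.2) at equal times on two characteristics with $|r-r'|\le\eta$. The nonlocal term $\zeta^M(t,0,\cdot)$ is the same for both. The equation is Lipschitz in $\zeta^M(t,s,\cdot)\in\mathbb X$, uniformly in $M$. There are three other differences.

- The smooth coefficients multiplying $\zeta^M$ or $\eta$ contribute at most $\eta M^C|r-r'|$.
- The expression $G^+-(G-E)^+$ is $1$-Lipschitz in $G$, and locally independent of $G$ where $|G|>|E|$. By (3.5), the change in $G_\nu$ contributes $C|r-r'|$ during a time at most $\eta M^C$.
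- For $|q|\ge M$, the indicators differ during a time at most $C|r-r'|$, by transversality. They multiply a term of norm at most $\eta M^C$.

Gronwall's lemma gives the bound. Comparing two values of $\eta$ in the same way, with the supremum taken over all characteristics, shows that $\zeta^M$ is continuous in $\eta$.

*Step 3: the order of the singularities.* Each $E_{\nu,q}$ has size and Lipschitz constant at most $\eta M^C$. Hence $G_\nu-E_{\nu,q}$ vanishes only in the tubes of side $\nu$. In $\mathcal U_j$ it is strictly monotone in $t$ and in $r$, in opposite directions. Its zero set there is the graph of a function $t_{j,q}(r,\eta)$, defined from $r=0$ until it reaches $T$. This function is jointly continuous, and it is increasing and bi-Lipschitz in $r$ with uniform constants. Set $t_{j,q}=+\infty$ for larger $r$.

By (2.5), (4.3) and the choice of $\bar A_\nu$, on the tubes of side $\nu$ we have
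$$-\nu(E_{\nu,q+1}-E_{\nu,q})\ge\eta B_\nu-\eta^2M^C>0.$$
Since the tubes are disjoint, the finite switching times on a characteristic are distinct, and their order does not depend on $(r,\eta)$.

For $\mathbf q\in\{-M,\dots,M\}^{|w|}$, define the *breakpoints* $b_{w,\mathbf q}(\eta)$ by $b_\emptyset=T$ and
$$t_{j,q}\big(b_{wj,(\mathbf q,q)},\eta\big)=b_{w,\mathbf q}.\tag{4.4}$$
Inductively, $|b_{w,\mathbf q}-t_w|\le\eta M^C$. Because $0\notin\mathcal S$, we have $t_w\ne\tau_j(0)$. So (4.4) has a solution exactly when $wj$ is admissible, and otherwise $t_{j,q}>b_{w,\mathbf q}$ for all $r$. The breakpoints are continuous in $\eta$.

Write $b=b_{w,\mathbf q}$, $b'=b_{wj,(\mathbf q,q)}$ and $\nu=\nu_j$. Equation (4.4) says that $G_\nu=E_{\nu,q}$ at $(b,b-b')$. Expand at $p_{wj}$, using (4.3), the Lipschitz continuity of $A_\nu$, and $\bar A_\nu(p_{wj})=A_\nu(p_{wj})$. We get
$$\dot G_\nu\,(b-t_w)-\partial_sG_\nu\,(b'-t_{wj})=\eta(A_\nu-2\nu qB_\nu)+O(\eta^2M^C).$$
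By induction and (4.1), there are constants $c_w$ such that
$$b_{w,\mathbf q}(\eta)=t_w+\eta\,(c_w+a_w\cdot\mathbf q)+O(\eta^2M^C).\tag{4.5}$$

By (N), different words have different $t_w$, and $|a_w\cdot(\mathbf q-\mathbf q')|\ge e^{-CM}$ for $\mathbf q\ne\mathbf q'$. For large $\gamma$, the breakpoints are therefore distinct, and their order is constant on $0<\eta<\eta_M$. This is the only use of (N).

Add the constant $0$ to the ordered list of breakpoints. A *cell* is a set
$$\{(r,\eta):\ b(\eta)\le r\le b'(\eta),\ 0<\eta<\eta_M\},$$
where $b<b'$ are consecutive in this list. There are at most $M^C$ cells. By (4.4) and the monotonicity of $t_{j,q}$, the set of finite switching times is fixed in the interior of a cell. These times and the breakpoints are distinct there, and their joint order is fixed.

*Step 4: smoothness on the cells.* Let $\omega(t,s)=\mathbb E_{t,s}\int_t^T\sum_\nu G_\nu^+\,du$, which depends on neither $q$ nor $\eta$. Put $W=\zeta^M-\omega$ and $V(t,\eta)=W(t,0,\cdot)$. Then $W(T,\cdot)=\eta q^2$ and
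$$-\dot W=\sum_\nu\Big\{h_\nu\big[V(\nu q-L\ell_\nu(q))-W(q)\big]+\ell_\nu(q)\Big(\lambda_\nu\int\big[W(q-\nu k)-W(q)\big]\vartheta_\nu(dk)-G_\nu\Big)\Big\},\tag{4.6}$$
where $\ell=(\ell_\nu(q))_{\nu,q}$ is the current pattern of optimal controls. For a fixed pattern, the right side is affine in $(W,V)\in\mathbb X^2$. Its coefficients are smooth in $(t,s)$, with bounds independent of the pattern.

Call a function *tame* if it is locally the restriction of a $C^\infty$ function and its derivatives of each order $k\ge0$ are bounded on its domain by $M^{C_k}$. We claim that the breakpoints are tame, and that $V$ and the finite switching times are tame on every cell.

Choose a partition $T=\alpha_0>\alpha_1>\cdots$ of $[0,T]$ into at least two intervals, with mesh at most $s_0/2$ and with $\alpha_i\notin\mathcal S$ for $i\ge1$. We prove the claim for $r\in[\alpha_{i+2},\alpha_i]$ by induction on $i$. These intervals overlap, and their number does not depend on $M$. Put $\alpha=\alpha_i$. For $i\ge1$, the claim is already known on $[\alpha_{i+1},T]$. For $i=0$ no switch occurs, and only part (c) below is needed.

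(a) *Switching times.* Fix a cell. All switching times exceed $r+s_0\ge\alpha$. List the finite ones, together with $\alpha$ and the breakpoints above $\alpha$, as
$$T=u_0\ge u_1\ge\dots\ge u_n=\alpha,\qquad n\le M^C.$$
On $[u_{l+1},u_l]$, equation (4.6) involves one pattern and one tame piece of $V$, both determined by the cell.

Extend these pieces and the coefficients smoothly. Regard the switching times $\mathbf t=(t_e)$, $e=(j,q)$, as free variables, and solve the linear equations one after another from $T$. Near the true values, this defines smooth functions $W_l(\mathbf t,r,\eta)$, the values of the solution at $u_l$. Inserting them in the definition of $E_{\nu_j,q}$ at time $t_e$ gives smooth functions $\mathcal E_e(\mathbf t,r,\eta)$. The true switching times solve
$$G_{\nu_j}(t_e,t_e-r)=\mathcal E_e(\mathbf t,r,\eta)\qquad\text{for all }e=(j,q)\text{ in the list}.\tag{4.7}$$

By variation of constants, $W_l$ is a sum of at most $M^C$ terms. Each term is a product of at most $M^C$ propagators, applied to $\eta q^2$ or to an integral over one interval. A derivative of order $k$ affects at most $k$ factors. At the true values the intervals have total length at most $T$, so the norms of the other propagators have product at most $e^{CT}$. Thus the derivatives of order $k$ of $W_l$ and $\mathcal E_e$ are bounded by $M^{C_k}$ at the true values.

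We also have $|\partial\mathcal E_e/\partial t_{e'}|\le\eta M^C$ there. By continuity, it suffices to check this in the interior of the cell.

- If $t_{e'}<t_e$, the derivative is zero.
- If $e'=e$, it is the right derivative of $E_{\nu_j,q}$ along the characteristic, and Step 2 applies.
- If $t_{e'}>t_e$, the derivative of $W_l$ is a propagator applied to the jump of the right side of (4.6) at $t_{e'}$. This jump equals $\pm(\mathcal C_\nu W-G_\nu)$ on the inventories that switch, and $0$ on the others. Its norm is at most $\eta M^C$, because $\mathcal C_\nu W=\mathcal C_\nu\zeta^M$ and $G_\nu$ equals some $E_{\nu,q'}$ at that time.

There are at most $CM$ switching times. The Jacobian of (4.7) in $\mathbf t$ is therefore $\operatorname{diag}(\dot G_{\nu_j})+O(\eta M^C)$ in the $\ell^\infty$ operator norm, and its inverse is uniformly bounded. Since the true solution is continuous in $(r,\eta)$, it coincides locally with the smooth solution given by the implicit function theorem. This holds at the boundary points of the cell too. Repeated differentiation of (4.7) shows that $\mathbf t$ is tame. So is $W(\alpha,\alpha-r)=W_n$.

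(b) *Breakpoints.* A new breakpoint $b'$ in $[\alpha_{i+2},\alpha]$ solves $t_{j,q}(b',\eta)=b(\eta)$, where $b>\alpha$ is tame. On the cell to the left of $b'$, the function $t_{j,q}$ is tame and $\partial_rt_{j,q}$ is bounded away from zero. The implicit function theorem shows that $b'$ is tame.

(c) *The function $V$.* Between the times $r$ and $\alpha$ we have $s\le s_0$. The pattern is then constant, and independent of $M$ and $\eta$. Solving (4.6) from $\alpha$ down to $r$ gives
$$V(r,\eta)=f(r,\eta)+\int_r^\alpha\mathbf k(r,u)V(u,\eta)\,du.$$
Here $f$ is tame on each cell by (a), and $\mathbf k$ is a smooth operator-valued kernel independent of $M$ and $\eta$. Its Volterra resolvent $\tilde{\mathbf k}$ is smooth, and $V=f+\int_r^\alpha\tilde{\mathbf k}f\,du$. Split this integral at the breakpoints, which are tame by (b). Leibniz's rule shows that $V$ is tame on each cell. The induction is complete.

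*Step 5: removing the truncation.* Return to the point fixed in the statement, and take $M>|q|$.

In case (i), let $Z(\eta)=\zeta(t,t,q)$ and $Z_M(\eta)=\zeta^M(t,t,q)$. Since $t\notin\mathcal S$ and $G_\pm(t,t)\ne0$, the time $t$ has a fixed rank among the breakpoints and the switching times of the characteristic $r=0$. Solving (4.6) down to $t$ as in (a) shows that $Z_M$ is tame.

In case (ii), the switching function is continuous and changes sign across the tube for small $\eta$. Let $Z(\eta)$ be the time of any of its zeros, and let $Z_M(\eta)=t_{j,q}(0,\eta)$, which is tame.

In both cases, (4.3) gives, for every $\beta>0$,
$$|Z(\eta)-Z_M(\eta)|\le C_\beta\,e^{-\beta M},\qquad0<\eta<\eta_M.\tag{4.8}$$
In case (ii) we use here that the slope of $G_\nu-E_{\nu,q}$ along the characteristic is bounded away from zero.

Having bounded derivatives, $Z_M$ extends smoothly to $\eta=0$. Fix $N$, and let $\Pi_M$ be its Taylor polynomial of degree $N$ at $0$. Then $|Z_M-\Pi_M|\le M^C\eta^{N+1}$.

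Take $\beta>2\gamma$ and $x=e^{-\beta M}$, so that $x<\eta_{M+1}$. By (4.8) with exponent $(N+1)\beta$,
$$\sup_{[0,x]}|\Pi_M-\Pi_{M+1}|\le C_\beta M^Cx^{N+1}.$$
Rescale to $[0,1]$ and use the equivalence of norms on polynomials of degree $N$. The coefficients of $\Pi_M$ and $\Pi_{M+1}$ differ by at most $C_\beta M^Ce^{-\beta M}$. Hence $\Pi_M$ converges to a polynomial $\Pi$, faster than any exponential in $M$. The limiting coefficients depend neither on $N$ nor on the choice of zero.

Finally, take $M=\lfloor\log(1/\eta)/(2\gamma)\rfloor$, so that $\eta<\eta_M$. The preceding estimates give
$$|Z(\eta)-\Pi(\eta)|\le C\eta^{N+1}\big(\log(1/\eta)\big)^C.$$
Applying this with $N+1$ in place of $N$ removes the logarithm. In case (i), Theorem 3.2 identifies the coefficients up to order two. In case (ii), expanding $G_\nu=\eta D_\nu+O(\eta^2)$ at $\tau_j(0)$ identifies those up to order one. ∎

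**Remark 4.1.** The series need not converge to the value function. Take $g=1$ in Remark 3.1. Then (T) and (N) hold, and (3.3) gives $R=O(\eta^N)$ for every $N$. Yet $R>0$ for $t<T$ and all $\eta>0$, by (2.9) and Lemma 2.2, since $\hat Q$ reaches arbitrarily large values with positive probability.

## 5 Conclusion and further developments

Under (T) and (N), the small risk aversion expansion continues to every order away from finitely many curves, although the Hamiltonian is not differentiable. We have computed the second coefficient. The later ones are obtained as limits of Taylor coefficients of truncated problems, and we give no closed form for them.

We do not know whether (N) can be removed. It fails when $\mu\equiv0$ and a word $jj$ is admissible, because $a_{jj}$ then has two equal coordinates. Theorem 3.2 still applies to such models under (T). It would also be of interest to find the higher order terms when switching curves meet, reach $s=0$, or are tangent to a characteristic.

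## Appendix: models satisfying the non-resonance condition

The first proposition shows that the arithmetic part of (N) holds for almost every choice of finitely many slopes of $\lambda$. In this appendix $w$ runs over the nonempty admissible words, and $s_w$ is the second coordinate of $p_w$.

**Proposition A.1.** *Assume* (T)*. Suppose that the times $t_w$ are distinct, that the $s_w$ are distinct, and that at each $p_w$ the first term of the corresponding $G_\nu$ in (2.2) is nonzero. Let $\chi_w$ be smooth functions with disjoint compact supports, $\chi_w(s_w)=0$ and $\chi_w'(s_w)=1$. For almost every small vector $(x_w)$, the model with trade intensity $\lambda\,(1+\sum_wx_w\chi_w)$ satisfies* (T) *and* (N).

*Proof.* Condition (T) is stable under small perturbations, and $\theta$ does not depend on $\lambda$. The points $p_w$ remain zeros, so the admissible words and their times are unchanged. At $p_w$, the values of $B_\nu$ and $\partial_tG_\nu$ are unchanged, while $\partial_sG_\nu$ is a nonconstant affine function of $x_w$.

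By (4.1), the map from the variables attached to the prefixes of $w$ to the vector $a_w$ has a triangular Jacobian with nonzero diagonal. It is thus a local diffeomorphism. In a fixed ball, the set $\{a:|\mathbf n\cdot a|<e^{-|\mathbf n|}\}$ has measure at most $Ce^{-|\mathbf n|}$. By Borel–Cantelli, almost every $a$ belongs to finitely many of these sets. Almost every $a$ also lies on none of the hyperplanes $\mathbf n\cdot a=0$. This gives (N). ∎

The second proposition gives an explicit family with a mean-reverting price and a trade intensity of the form fitted in [9].

**Proposition A.2.** *Take $\delta=L=1$, $\varepsilon=0$, unit fills, $h_+=9/10$, $h_-=1$, $\rho=-1/2$ and $\lambda(s)=2+4e^{-ks}$. For almost every $k>0$, conditions* (T) *and* (N) *hold for every horizon $T$.*

*Proof.* With $z=e^{-2(T-t)}$, we have $\theta=(z-1)/10$ and
$$G_-=(\lambda_--1)(1+\theta)>0,\qquad G_+=e^{-ks}(1-\theta)-\frac{2+7\theta}5.$$
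There is at most one curve. On it,
$$e^{-ks}\le\frac25,\qquad B_+=\frac9{5(1-\theta)},\qquad\partial_sG_+=-\frac{k(2+7\theta)}5<0,\qquad\partial_tG_+=-\frac{zB_+}5<0.$$
So (T) holds, and distinct words have distinct times.

Let $z_i$ be the value of $z$ at the time of the word of length $i$, and put $f(z)=9/((1-\theta)(2+7\theta))$. By (4.1), the word of length $n$ has $a_w=-\frac2k(\tilde a_1,\dots,\tilde a_n)$, where
$$\tilde a_i=f(z_{i-1})\prod_{l=i}^{n-1}\Big(1+\frac{z_lf(z_l)}{5k}\Big).$$
These are analytic functions of $k>0$, and they do not depend on $T$. The case $n=1$ is immediate, so let $n\ge2$.

As $k\downarrow0$, we have $z_i/z_{i-1}\le(2/5)^{2/k}=o(k)$. Since $f'(0)\ne0$,
$$\tilde a_1-f(1)\sim\frac{f(1)f(0)z_1}{5k},\qquad\tilde a_i-f(0)\sim f'(0)z_{i-1}\quad(i\ge2).$$
These differences tend to zero at strictly different rates, so the $\tilde a_i$ are linearly independent.

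Fix a compact interval of values of $k$. By analyticity and compactness, there is $d\ge1$ such that $\max_{0\le l\le d}|\partial_k^l(e\cdot a_w)|$ is bounded away from zero, uniformly in $k$ and in the unit vector $e$. We use the sublevel estimate (see [15]): if $|g^{(l)}|\ge c$ on an interval, with $l\ge1$, then $\{|g|\le y\}$ has measure at most $C_l(y/c)^{1/l}$.

Apply it on subintervals short enough that one derivative stays away from zero. For small $y$, the set $\{k:|e\cdot a_w|\le y\}$ then has measure at most $Cy^{1/d}$. Borel–Cantelli concludes as in Proposition A.1, and we discard the union of the null sets over $n$. ∎
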